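# Sharp Radii and Constants in the Primal Criterion for Metric Subregularity of Convex Constraint Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Wei showed that if a convex constraint system in a Banach space satisfies a tangential inequality at all solutions within distance $\delta$ of a given solution, then it has an error bound with the same constant on the ball of radius $\delta/2$. We determine how far this can be improved in every real Banach space of dimension at least two. On any bounded open convex neighborhood of a solution, the worst-case loss in the constant equals the Lipschitz constant of the radial retraction onto the closure of that neighborhood. On the ball of radius $\theta\delta$, $1/2<\theta\le1$, the loss is at most $(\sqrt2-\sqrt{1-\theta})^2/\theta$, with equality exactly when the space is not uniformly nonsquare. Every normed space of dimension $n\ge2$ has a bounded convex neighborhood on the whole of which the loss is at most $2-2/n$, and no such neighborhood does better in $\ell_1^n$ or $\ell_\infty^n$. The same constants are optimal for the strong basic constraint qualification of Zheng and Ng.

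## 1 Introduction

The constraints of a convex optimization problem can usually be written as
$$
\bar y\in F(x),\qquad x\in A, \tag{1.1}
$$
where $F:X\rightrightarrows Y$ is a mapping between Banach spaces with closed convex graph, $A\subset X$ is closed and convex, and $\bar y\in Y$. The solution set and the residual of this *convex constraint system* are
$$
S:=F^{-1}(\bar y)\cap A,\qquad \rho(x):=d(\bar y,F(x))+d(x,A).
$$
The system is *metrically subregular* at $\bar x\in S$ if, for some $\tau>0$, the error bound
$$
d(x,S)\le\tau\rho(x) \tag{1.2}
$$
holds on a neighborhood of $\bar x$.

This property can be recognized from first-order data at the solutions. Burke and Deng [2] developed such criteria for weak sharp minima, and Zheng and Ng [17] characterized subregularity of (1.1) by a strong basic constraint qualification (strong BCQ). Huang and Wei [10] used the primal inequality
$$
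d(h,T(S,z))\le\tau\big(d(0,DF(z,\bar y)(h))+d(h,T(A,z))\big)\qquad\forall h\in X, \tag{1.3}
$$
which involves contingent cones and the graphical derivative at $z\in S$. The proof of [10, Theorem 3.1] shows that (1.3) for all $z\in S\cap B(\bar x,\delta)$ implies (1.2) on $B(\bar x,\delta/2)$. Letting $\delta\to0$, they obtain an exact formula for the modulus of subregularity. Further results on moduli and primal criteria appear in [8, 14, 16].

A convergence proof, however, often needs (1.2) on a prescribed set containing the iterates. To obtain (1.2) on $B(\bar x,\delta)$ from [10], one must verify (1.3) on $B(\bar x,2\delta)$, where it may fail for every $\tau$. In a Hilbert space the doubling is unnecessary, because metric projections are nonexpansive. As far as we know, the best possible statement in other spaces has not been determined.

We determine it here. Suppose that (1.3) holds at the solutions in a bounded open convex neighborhood $U$ of $\bar x$. We compute, at each point of $X$, the least factor by which $\tau$ must be multiplied to make (1.2) true for all such systems. The worst case is approached by a ray cut by one linear inequality. Let $k(X)\in[1,2]$ be the Lipschitz constant of the radial retraction onto the unit ball. For $U=B(\bar x,\delta)$, the error bound holds with constant $\tau$ up to radius $\delta/k(X)$, and with constant $k(X)\tau$ up to radius $\delta$. Both statements are optimal in every $X$. We also find the sharp bound, over all spaces, at the intermediate radii.

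We then ask whether a neighborhood of another shape does better. Over all spaces of dimension $n\ge2$, the best factor that can be guaranteed on the whole neighborhood is exactly $2-2/n$. For the upper bound we construct, in any $n$-dimensional normed space, a convex body whose radial retraction is $(2-2/n)$-Lipschitz. This extends the planar theorem of Karlovitz [13] to all finite dimensions and contains Bohnenblust's bound [1] for projections onto hyperplanes. The constant $k(X)$ itself is classical [3, 5, 6, 15], and we indicate the known facts about it where they occur.

Section 2 collects notation and tools. Section 3 gives the exact loss on a given neighborhood and treats balls. Section 4 optimizes the shape of the neighborhood, and Section 5 concludes.

## 2 Preliminaries

All spaces are real, and $X$ is a Banach space with $\dim X\ge2$. We write $B(x,\delta)$ for an open ball and put $d(x,\emptyset)=+\infty$. For $z\in X$ and $z^*\in X^*$, the operator $x\mapsto\langle z^*,x\rangle z$ is denoted by $z^*\otimes z$.

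The contingent cone of a closed convex set $C$ at $z\in C$ is the closed convex cone
$$
T(C,z)=\overline{\textstyle\bigcup_{\lambda>0}\lambda(C-z)}.
$$
The graphical derivative $DF(z,\bar y)$ is the mapping whose graph is $T(\operatorname{gph}F,(z,\bar y))$. For $z\in S$ we have $F(x)-\bar y\subset DF(z,\bar y)(x-z)$ and $A-z\subset T(A,z)$. Hence (1.3) at $z$ implies
$$
d(x-z,T(S,z))\le\tau\rho(x)\qquad\forall x\in X. \tag{2.1}
$$

After a translation we always take $\bar x=0$. Let $\mathcal U(X)$ be the family of bounded open convex neighborhoods of $0$. The Minkowski functional $\mu$ of $U\in\mathcal U(X)$ is sublinear and Lipschitz, and $U=\{\mu<1\}$. Its subdifferential $\partial\mu(z)$ is the nonempty set of $z^*\in X^*$ with $z^*\le\mu$ and $\langle z^*,z\rangle=\mu(z)$. The *radial retraction* onto $\overline U$ is
$$
R_U(w):=\frac{w}{\max\{1,\mu(w)\}}.
$$
For $x\in\overline U\setminus\{0\}$ put
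$$
\Gamma_U(x):=\sup_{w\ne x}\frac{\|R_U(w)-x\|}{\|w-x\|}.
$$
The choice $w=0$ shows that $\Gamma_U(x)\ge1$.

The *radial constant* of $X$ is $k(X):=\operatorname{Lip}R_{B(0,1)}$. The space is *uniformly nonsquare* if there are no unit vectors $u_j,v_j$ with both $\|u_j+v_j\|\to2$ and $\|u_j-v_j\|\to2$. Thele [15] proved that this is equivalent to $k(X)<2$. If $\dim X\ge3$, then $k(X)=1$ exactly when $X$ is a Hilbert space [3].

We use two standard results.

**Lemma 2.1** (Ekeland [4]). *Let $f$ be continuous and bounded below on a closed set $C\subset X$, let $\varepsilon>0$, and let $w_0\in C$ satisfy $f(w_0)\le\inf_Cf+\varepsilon^2$. Then there is $w_1\in C$ with $\|w_1-w_0\|\le\varepsilon$ and $f(w_1)\le f(w)+\varepsilon\|w-w_1\|$ for all $w\in C$.*

**Lemma 2.2** ([9, Section VI.4.4]). *Let $\mathcal Q$ be a compact metric space. Let $f_Q(z)$ be continuous on $\mathcal Q\times\mathbb R^n$ and convex in $z$, and put $f=\max_Qf_Q$. Then $\partial f(z)$ is the closed convex hull of the union of the sets $\partial f_Q(z)$ with $f_Q(z)=f(z)$.*

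For a ball, the next lemma is a form of Thele's formula [15]. We include a proof for general $U$.

**Lemma 2.3.** *For $U\in\mathcal U(X)$,*
$$
\operatorname{Lip}R_U=\sup_{x\in U\setminus\{0\}}\Gamma_U(x)=\sup\{\|I-z^*\otimes z\|:\ \mu(z)=1,\ z^*\in\partial\mu(z)\}<+\infty. \tag{2.2}
$$

*Proof.* Call the two suprema $\Gamma$ and $\pi$. The pairs $(z,z^*)$ form a bounded set, and each $I-z^*\otimes z$ is a nonzero projection. Thus $1\le\pi<+\infty$. By continuity, $\Gamma$ is the least constant such that
$$
\|R_U(w)-x\|\le\Gamma\|w-x\|\qquad\forall x\in\overline U,\ w\ne x.
$$
In particular $\Gamma\le\operatorname{Lip}R_U$. Given any $x,w$ with $\mu(x)\le\mu(w)$, divide both by $\max\{1,\mu(x)\}$. This puts $x$ in $\overline U$, preserves both images under $R_U$, and does not increase the distance. Hence $\operatorname{Lip}R_U=\Gamma$.

To prove $\Gamma\le\pi$, it suffices to consider $x\in\overline U$ and $w=tz$ with $\mu(z)=1$ and $t>1$. Take $z^*\in\partial\mu(z)$ and put $a=\langle z^*,x\rangle\le1$. Then $x-az=(I-z^*\otimes z)(x-w)$. Since $a\le1<t$, convexity gives
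$$
\|x-z\|\le\max\{\|x-az\|,\|x-tz\|\}\le\pi\|x-w\|.
$$

Conversely, let $\mu(z)=1$, $z^*\in\partial\mu(z)$ and $v\in X$. Replacing $v$ by $-v$ if necessary, assume $a:=\langle z^*,v\rangle\ge0$. Then $\mu(z+sv)\ge1$ for $s>0$, and
$$
\lim_{s\downarrow0}\frac{R_U(z+sv)-z}{s}=v-bz,\qquad b:=\mu'(z;v)\ge a.
$$
Thus $\|v-bz\|\le\Gamma\|v\|$. Since $0\le a\le b$ and $\Gamma\ge1$, convexity gives $\|v-az\|\le\Gamma\|v\|$. Hence $\pi\le\Gamma$. $\Box$

## 3 Main results

For $U\in\mathcal U(X)$ and $x\ne0$, define the *loss at $x$* by
$$
L_U(x):=\sup\frac{d(x,S)}{\tau\rho(x)}. \tag{3.1}
$$
The supremum runs over all Banach spaces $Y$, all systems (1.1) with $0\in S$ and $x\notin S$, and all $\tau>0$ such that (1.3) holds at every $z\in S\cap U$. The *loss on $U$* is
$$
L(U):=\sup_{x\in U\setminus\{0\}}L_U(x).
$$
Thus $L(U)$ is the least $c$ for which (1.3) on $S\cap U$ always implies $d(\cdot,S)\le c\tau\rho$ on $U$.

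The approximate projection lemma [10, Lemma 2.1] estimates $d(x,S)$ by the contingent cone at an almost nearest point of $S$. That point may lie outside $U$. We project instead onto a dilation $tS$, and choose $t$ by a connectedness argument.

**Lemma 3.1.** *Let $S\subset X$ be closed and convex with $0\in S$, let $U\in\mathcal U(X)$, and let $x\in\overline U\setminus\{0\}$. Then*
$$
d(x,S)\le\Gamma_U(x)\sup_{z\in S\cap U}d(x-z,T(S,z)).
$$

*Proof.* Denote the supremum by $g$, and let $M$ be a Lipschitz constant of $\mu$. Fix $r,\varepsilon\in(0,1)$ with $r+M\varepsilon<1$. For $t\ge1$ put
$$
D(t):=d(x,tS)=t\,d(x/t,S),\qquad Z_t:=\{z\in S:\|x-tz\|<D(t)+\varepsilon^2\}.
$$
The function $D$ is continuous, and each $Z_t$ is nonempty and convex. Since $D(t)\le\|x\|$,
$$
t\|z\|\le2\|x\|+1\qquad\forall z\in Z_t. \tag{3.2}
$$

We first find $t\ge1$ and $z\in Z_t$ such that
$$
\text{either}\quad t=1\ \text{ and }\ \mu(z)\le r,\qquad\text{or}\quad\mu(z)=r. \tag{3.3}
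$$
Let $J_-$ be the set of $t\ge1$ for which $Z_t$ meets $\{\mu\le r\}$. Define $J_+$ in the same way with $\{\mu\ge r\}$. These sets cover $[1,\infty)$. They are relatively open, because for fixed $z$ the condition $z\in Z_t$ is open in $t$. By (3.2), $J_-$ contains all large $t$.

If $1\in J_-$, the first alternative holds. Otherwise $J_+$ is nonempty, and connectedness gives some $t\in J_-\cap J_+$. The continuous function $\mu$ then takes the value $r$ on the convex set $Z_t$. This proves (3.3).

In both alternatives, $R_U(tz)=sz$ for some $s\in[1,1/r]$. Using (3.2), we obtain
$$
d(x,S)\le\|x-R_U(tz)\|+(s-1)\|z\|\le\Gamma_U(x)\big(D(t)+\varepsilon^2\big)+\Big(\frac1r-1\Big)(2\|x\|+1). \tag{3.4}
$$

It remains to bound $D(t)$. Apply Lemma 2.1 to $\|x-\cdot\|$ on $tS$, starting from $tz$. We get $z'\in S$ with $\|z'-z\|\le\varepsilon$ such that $tz'$ minimizes
$$
G(w):=\|x-w\|+\varepsilon\|w-tz'\|
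$$
over $tS$. Since $\mu(z')\le r+M\varepsilon<1$, the point $z'$ lies in $U$.

The function $G$ is convex and continuous, so $tz'$ also minimizes it over $tz'+T(S,z')$. For $w$ in this set, the inequality $\|w-tz'\|\le\|x-w\|+\|x-tz'\|$ yields
$$
(1-\varepsilon)D(t)\le(1-\varepsilon)\|x-tz'\|\le(1+\varepsilon)\|x-w\|.
$$
Because $0\in S$, we have $-z'\in T(S,z')$, and therefore $z'+T(S,z')\subset tz'+T(S,z')$. It follows that
$$
D(t)\le\frac{1+\varepsilon}{1-\varepsilon}\,d(x-z',T(S,z'))\le\frac{1+\varepsilon}{1-\varepsilon}\,g.
$$
Insert this in (3.4), let $\varepsilon\downarrow0$, and then let $r\uparrow1$. $\Box$

The first main theorem identifies the loss at every point.

**Theorem 3.1.** *Let $U\in\mathcal U(X)$ and $x\ne0$. Then*
$$
L_U(x)=\begin{cases}\Gamma_U(x),&x\in\overline U,\\ +\infty,&x\notin\overline U.\end{cases}
$$
*In particular, $L(U)=\operatorname{Lip}R_U$. The supremum (3.1) is unchanged if one allows only systems in which $A$ is a ray or a point and $\bar y\in F(\cdot)$ is one linear inequality.*

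*Proof.* For $x\in\overline U$, Lemma 3.1 and (2.1) give $L_U(x)\le\Gamma_U(x)$.

For the lower bounds take $Y=\mathbb R$ and $\bar y=0$. The system $A=\{0\}$, $F\equiv[0,\infty)$ satisfies (1.3) with $\tau=1$ and shows that $L_U(x)\ge1$.

Now suppose that $w\in X$ satisfies $\|R_U(w)-x\|>\|w-x\|$. Then $w=tz$, where $z=R_U(w)$, $\mu(z)=1$ and $t>1$. Choose $z^*\in X^*$ with $\langle z^*,z\rangle=1$. For $\varepsilon>0$ let
$$
A=\{sz:s\ge0\},\qquad F(u)=\big[\varepsilon(\langle z^*,u\rangle-1),\infty\big). \tag{3.5}
$$
The solution set is the segment $S=[0,z]$. Since $z\notin U$, we have $T(S,u)=T(A,u)$ for every $u\in S\cap U$. Hence (1.3) holds at these points with $\tau=1$.

The convex function $s\mapsto\|x-sz\|$ is smaller at $t>1$ than at $1$, so its minimum over $[0,1]$ is attained at $1$. Thus
$$
d(x,S)=\|x-R_U(w)\|,\qquad\rho(x)\le\|x-w\|+\varepsilon|\langle z^*,x\rangle-1|.
$$
If $x\in\overline U$, let $\varepsilon\downarrow0$ and take the supremum over $w$ to get $L_U(x)\ge\Gamma_U(x)$. If $x\notin\overline U$, the choice $w=x$ is allowed, and letting $\varepsilon\downarrow0$ gives $L_U(x)=+\infty$. The formula for $L(U)$ follows from Lemma 2.3. $\Box$

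**Remark 3.1.** Fix a system with $0\in S$. Let $\tau(U)$ and $\kappa(U)$ be the infima of the admissible constants in (1.3) on $S\cap U$ and in (1.2) on $U$. By [10, Theorem 3.1], an error bound near a solution implies (1.3) at that solution with the same constant. Consequently
$$
\tau(U)\le\kappa(U)\le L(U)\,\tau(U).
$$
So the primal condition and the error bound are equivalent on the same neighborhood.

We now specialize to balls. For $\theta>0$ put
$$
c_X(\theta):=\sup\{L_{B(0,\delta)}(x):0<\|x\|\le\theta\delta\}.
$$
By Theorem 3.1 this number does not depend on $\delta$. In the next two proofs we take $\delta=1$ and write $R=R_{B(0,1)}$. Formula (2.2) becomes
$$
k(X)=\sup\{\|I-u^*\otimes u\|:\ \|u\|=\|u^*\|=\langle u^*,u\rangle=1\}. \tag{3.6}
$$

**Theorem 3.2.** *One has $c_X(\theta)=1$ if and only if $\theta\le1/k(X)$. Moreover, $c_X(1)=k(X)$, and $c_X(\theta)=+\infty$ for $\theta>1$.*

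*Proof.* The last two assertions follow from Theorem 3.1 and Lemma 2.3. Write $k=k(X)$.

Let $\|x\|<1/k$. Suppose that $b:=\|x-z\|>\|x-tz\|$ for some unit vector $z$ and some $t>1$. Put $u=(x-z)/b$, and choose a unit functional $u^*$ with $\langle u^*,u\rangle=1$. Then
$$
\langle u^*,x-tz\rangle<b=\langle u^*,x-z\rangle.
$$
Hence $\langle u^*,z\rangle>0$ and $a:=\langle u^*,x\rangle>b$. So $z=x-bu$ lies on the segment from $x$ to $x-au$. By (3.6), both endpoints have norm at most $k\|x\|<1$, which contradicts $\|z\|=1$.

Thus $\|x-R(w)\|\le\|x-w\|$ for all $w$. By continuity this remains true when $\|x\|=1/k$. Therefore $c_X(\theta)=1$ for $\theta\le1/k$.

Now let $1/k<\theta\le1$. There are $u,u^*$ as in (3.6) and $x$ with $\|x\|\le\theta$ such that $\|x-au\|>1$, where $a=\langle u^*,x\rangle$. Necessarily $a\ne0$, and after changing the sign of $x$ we may assume $a>0$. Choose $b\in(0,a)$ such that $w=x-bu$ still has norm greater than $1$. Then
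$$
\|x-R(w)\|\ge\langle u^*,x-R(w)\rangle=a-\frac{a-b}{\|w\|}>b=\|x-w\|.
$$
Hence $c_X(\theta)>1$. $\Box$

By Thele's theorem, the ratio $1/2$ in [10] can therefore be increased without changing the constant exactly when $X$ is uniformly nonsquare. The threshold $1/k(X)$ agrees with Franchetti's identification [5] of $k(X)$ with the best bound for the norms of metric projections onto subspaces.

The next theorem gives the sharp exchange between radius and constant.

**Theorem 3.3.** *Let $1/2<\theta\le1$. Then*
$$
c_X(\theta)\le c(\theta):=\frac{(\sqrt2-\sqrt{1-\theta})^2}{\theta}.
$$
*For each such $\theta$, equality holds if and only if $X$ is not uniformly nonsquare.*

*Proof.* Let $a:=\|x\|\le\theta$ and $t:=\|w\|>1$, and put $b:=\|w-x\|\ge t-\theta$. From
$$
x-R(w)=\Big(1-\frac1t\Big)x-\frac1t(w-x) \tag{3.7}
$$
we obtain
$$
\frac{\|x-R(w)\|}{\|x-w\|}\le\frac1t+\Big(1-\frac1t\Big)\frac ab\le\frac1t+\Big(1-\frac1t\Big)\frac{\theta}{t-\theta}=\frac2t-\frac{1-\theta}{t-\theta}=:\psi(t). \tag{3.8}
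$$
The Cauchy–Schwarz inequality gives
$$
\frac{(\sqrt{1-\theta})^2}{t-\theta}+\frac{(\sqrt2-\sqrt{1-\theta})^2}{\theta}\ge\frac2t,
$$
that is, $\psi(t)\le c(\theta)$. For $\theta<1$, equality holds exactly at
$$
t_\theta=\frac{\sqrt2\,\theta}{\sqrt2-\sqrt{1-\theta}},
$$
and $t_\theta>1$ because $\theta>1/2$. For $\theta=1$ we have $\psi(t)=2/t$. In both cases $\sup_{t>1}\psi(t)=c(\theta)$. Points $w$ in the closed unit ball contribute the ratio $1=\psi(2\theta)\le c(\theta)$. The upper bound now follows from Theorem 3.1.

For the case of equality we use the following inequalities, valid for unit vectors $u,v$ and $\alpha,\beta\ge0$:
$$
\min\{\alpha,\beta\}(2-\|u+v\|)\le\alpha+\beta-\|\alpha u+\beta v\|\le\max\{\alpha,\beta\}(2-\|u+v\|). \tag{3.9}
$$
For $\alpha\ge\beta$ they follow by writing $\alpha u+\beta v$ as $\beta(u+v)+(\alpha-\beta)u$ and as $\alpha(u+v)-(\alpha-\beta)v$. The other case is symmetric.

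Suppose that unit vectors $u_j,v_j$ satisfy $\|u_j\pm v_j\|\to2$. Fix $t>1$ and put
$$
x_j=\theta u_j,\qquad w_j=\theta u_j+(t-\theta)v_j.
$$
By (3.9), $\|w_j\|\to t$. By (3.7) and (3.9), the ratios in (3.8) tend to $\psi(t)$. Hence $c_X(\theta)=c(\theta)$.

Conversely, suppose that $c_X(\theta)=c(\theta)$. If $\theta=1$, then $k(X)=2$ and Thele's theorem applies. If $\theta<1$, then $c(\theta)>\psi(1)=1$, so there are $x_j,w_j$ as in (3.8) whose ratios tend to $c(\theta)$. Denote the associated numbers by $a_j,b_j,t_j$.

The function $\psi$ is continuous on $[1,\infty)$, tends to $0$ at infinity, and has the unique maximizer $t_\theta$. Hence $t_j\to t_\theta$, and (3.8) forces $a_j/b_j\to\theta/(t_\theta-\theta)$. Since $a_j\le\theta$ and $b_j\ge t_j-\theta$, it follows that $a_j\to\theta$ and $b_j\to t_\theta-\theta$.

Put $u_j=x_j/a_j$ and $v_j=(w_j-x_j)/b_j$. The defect in the triangle inequality tends to zero for both
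$$
w_j=a_ju_j+b_jv_j\qquad\text{and}\qquad x_j-R(w_j)=\Big(1-\frac1{t_j}\Big)a_ju_j+\frac{b_j}{t_j}(-v_j).
$$
All four coefficients have positive limits. By (3.9), $\|u_j\pm v_j\|\to2$. $\Box$

**Example 3.1.** In $\ell_\infty^2$ take $\delta=1$ and the system (3.5) with $z=(1/2,1)$ and $\langle z^*,u\rangle=u_2$. At $x=(7/8,7/8)$ the linear inequality is satisfied, and
$$
d(x,S)=\frac38,\qquad\rho(x)=\Big\|x-\frac76z\Big\|_\infty=\frac7{24}.
$$
The ratio is $9/7=c(7/8)$.

**Remark 3.2.** With the usual normal cones and coderivative, the strong BCQ of [17] at $z\in S$ is the inclusion
$$
N(S,z)\cap B_{X^*}\subset\tau\big(D^*F(z,\bar y)(B_{Y^*})+N(A,z)\cap B_{X^*}\big),
$$
where $B_{X^*}$ and $B_{Y^*}$ are the closed unit balls. The support function of the left side is $d(\cdot,T(S,z))$. That of the right side is at most the right side of (1.3). So the strong BCQ implies (1.3) with the same $\tau$.

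The systems in the proof of Theorem 3.1 have $N(S,u)=N(A,u)$ for all $u\in S\cap U$, and hence satisfy the strong BCQ there with $\tau=1$. Thus $L_U(x)$ is unchanged if (1.3) is replaced by the strong BCQ, and all our constants are optimal for that criterion too.

## 4 Optimal neighborhoods for convex constraint systems

We now keep the norm of $X$ fixed and vary the neighborhood. Put
$$
L^*(X):=\inf\{L(U):U\in\mathcal U(X)\}\le k(X).
$$
Since $L(\delta U)=L(U)$ for $\delta>0$, each shape is available at every scale. By Theorem 3.1 and Lemma 2.3,
$$
L(U)=\sup\{\|I-z^*\otimes z\|:\ \mu(z)=1,\ z^*\in\partial\mu(z)\}. \tag{4.1}
$$
We therefore need a projection of small norm along every line, and all these projections must come from the subgradients of one convex function.

We obtain them by adding a term depending on the direction to the determinant problem behind John's ellipsoid [11]. Let $X=(\mathbb R^n,\|\cdot\|)$, with dual norm $\|\cdot\|_*$, and let
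$$
\mathcal Q:=\operatorname{conv}\{ff^T:\|f\|_*\le1\}.
$$
This is a compact convex set of positive semidefinite matrices, and $x^TQx\le\|x\|^2$ for all $Q\in\mathcal Q$. Its positive definite members form a nonempty set $\mathcal Q_+$. For $z\ne0$ and $Q\in\mathcal Q_+$ define
$$
\Phi_z(Q):=\log\det Q+\beta\log(z^TQz),\qquad\beta:=\frac{n(n-4)}4.
$$

**Lemma 4.1.** *Let $n\ge3$ and $z\ne0$. If $Q$ maximizes $\Phi_z$ over $\mathcal Q_+$, then the projection*
$$
P:=I-\frac{zz^TQ}{z^TQz}
$$
*has norm at most $2-2/n$ on $X$.*

*Proof.* Rescaling $z$ changes neither $P$ nor the maximizers, so assume $z^TQz=1$. Let $|\cdot|$ be the Euclidean norm defined by $Q$. Then $P$ is the $Q$-orthogonal projection along $z$. Take $\|f\|_*\le1$ and $\|x\|\le1$, and put
$$
a=f^Tz,\qquad b=z^TQx,\qquad\varphi=|PQ^{-1}f|.
$$
By Pythagoras' theorem,
$$
f^TQ^{-1}f=a^2+\varphi^2,\qquad b^2+|Px|^2=x^TQx\le1.
$$

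The matrices $(1-s)Q+sff^T$ belong to $\mathcal Q_+$ for $0\le s<1$. Differentiating $\Phi_z$ along them at $s=0$ gives
$$
f^TQ^{-1}f-n+\beta(a^2-1)\le0.
$$
Since $4(1+\beta)=(n-2)^2$ and $4(n+\beta)=n^2$, this says that
$$
(n-2)^2a^2+4\varphi^2\le n^2. \tag{4.2}
$$

We have the two estimates
$$
f^TPx=f^Tx-ab\le1+|a||b|,\qquad f^TPx\le\varphi|Px|.
$$
Add them with weights $n-2$ and $2$. The Cauchy–Schwarz inequality and (4.2) give
$$
n\,f^TPx\le(n-2)+(n-2)|a||b|+2\varphi|Px|\le(n-2)+n.
$$
Taking the supremum over $f$ and $x$ proves the lemma. $\Box$

**Theorem 4.1.** *Every normed space $X$ of finite dimension $n\ge2$ has a symmetric neighborhood $U\in\mathcal U(X)$ with*
$$
L(U)=\operatorname{Lip}R_U\le2-\frac2n.
$$

*Proof.* In each case we define a norm $\mu$, take $U=\{\mu<1\}$, and apply (4.1). We identify functionals with vectors $\zeta$, so the task is to show that $\|I-z\zeta^T\|\le2-2/n$ whenever $\mu(z)=1$ and $\zeta\in\partial\mu(z)$.

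*Case $n\ge5$.* Here $\beta>0$. Define
$$
\mu_Q(z):=(\det Q)^{1/(2\beta)}(z^TQz)^{1/2},\qquad\mu:=\max_{Q\in\mathcal Q}\mu_Q.
$$
Then $\mu$ is a norm. Let $\mu(z)=1$. Every $Q$ with $\mu_Q(z)=1$ is positive definite, and it maximizes $\Phi_z$ because $\Phi_z(Q)=2\beta\log\mu_Q(z)$ on $\mathcal Q_+$. For such $Q$,
$$
\nabla\mu_Q(z)=\frac{Qz}{z^TQz}.
$$
Lemma 4.1 gives the required bound when $\zeta$ is one of these gradients. Lemma 2.2 and convexity of the operator norm give it for every $\zeta\in\partial\mu(z)$.

*Case $n=4$.* Here $\beta=0$. A matrix $Q$ of maximal determinant in $\mathcal Q$ maximizes every $\Phi_z$. Take $\mu(z)=(z^TQz)^{1/2}$ and apply Lemma 4.1.

*Case $n=3$.* Here $\beta=-3/4$, and we work with dual norms. For $Q\in\mathcal Q_+$ define $\mu_Q$ by the same formula as above. Its dual norm is
$$
\nu_Q(\zeta)=(\det Q)^{2/3}(\zeta^TQ^{-1}\zeta)^{1/2}=(\det Q)^{1/6}\big(\zeta^T\operatorname{adj}(Q)\,\zeta\big)^{1/2}.
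$$
The last expression is continuous on $\mathcal Q\times\mathbb R^3$ and vanishes for singular $Q$. Hence $\nu:=\max_{Q\in\mathcal Q}\nu_Q$ is a norm. Let $\mu$ be its dual norm.

If $\mu(z)=1$ and $\zeta\in\partial\mu(z)$, then $\nu(\zeta)=1$ and $z\in\partial\nu(\zeta)$. By Lemma 2.2, $z$ lies in the closed convex hull of the vectors
$$
z_Q:=\frac{Q^{-1}\zeta}{\zeta^TQ^{-1}\zeta},\qquad Q\in\mathcal Q_+,\quad\nu_Q(\zeta)=1.
$$
For each of them $\mu_Q(z_Q)=1$, while every $Q'\in\mathcal Q_+$ satisfies
$$
1=\zeta^Tz_Q\le\nu_{Q'}(\zeta)\,\mu_{Q'}(z_Q)\le\mu_{Q'}(z_Q).
$$
Since $\beta<0$, this means that $Q$ maximizes $\Phi_{z_Q}$. Also $Qz_Q/(z_Q^TQz_Q)=\zeta$. Lemma 4.1 gives $\|I-z_Q\zeta^T\|\le4/3$, and convexity gives $\|I-z\zeta^T\|\le4/3$.

*Case $n=2$.* This case is due to Karlovitz [13]. Take $\mu(z)=\max_{\|u\|\le1}\det(z,u)$. If $\mu(z)=1$, every subgradient at $z$ has the form $\det(\cdot,u)$ with $\|u\|\le1$ and $\det(z,u)=1$. By Cramer's rule,
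$$
\|x-\det(x,u)z\|=\|\det(z,x)u\|\le\|x\|.\qquad\Box
$$

**Remark 4.1.** Bohnenblust [1] proved that every hyperplane of an $n$-dimensional normed space is the range of a projection of norm at most $2-2/n$. Theorem 4.1 contains this result, since every hyperplane has a translate supporting $\overline U$. It adds that a single convex body supplies all these projections: one projects along the radius through the point of support. By (4.1), this is the property needed for error bounds.

We finish with lower bounds that hold for every bounded convex shape.

**Theorem 4.2.**

(i) *For $n\ge2$, $L^*(\ell_\infty^n)=L^*(\ell_1^n)=2-2/n$. In $\ell_\infty^n$ the open unit ball of the $\ell_{n/2}$ norm is optimal. In $\ell_1^n$ the open unit ball of the conjugate norm is optimal.*

(ii) *If $X$ is $\ell_1$, $c_0$, $\ell_\infty$, $L_1[0,1]$ or $C[0,1]$, then $L^*(X)=k(X)=2$.*

(iii) *If $X$ is $\ell_p$ or $L_p[0,1]$ with $1<p<\infty$, then $L^*(X)=k(X)$.*

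(iv) *If $\dim X\ge3$, then $L^*(X)=1$ if and only if $X$ is a Hilbert space.*

*Proof.* Let $U\in\mathcal U(X)$ and $e\ne0$. Applying (4.1) at $z=e/\mu(e)$, we obtain $e^*\in X^*$ with
$$
\langle e^*,e\rangle=1,\qquad\|I-e^*\otimes e\|\le L(U). \tag{4.3}
$$
This projection leaves invariant every subspace containing $e$.

Suppose that $X$ contains $\ell_p^n$ isometrically, where $1\le p\le\infty$. Take $e=(1,\dots,1)$ in this subspace and restrict the projection to it. The average of its conjugates by the coordinate permutations is $I-M_n$, where $M_n$ replaces each coordinate by the arithmetic mean. Since permutations are isometries,
$$
L^*(X)\ge\|I-M_n\|_{\ell_p^n\to\ell_p^n}. \tag{4.4}
$$
For $p=1$ and $p=\infty$ the right side equals $2-2/n$.

(i) Only the optimality of the stated balls remains to be shown. Put $q=n/2$, and let $\|z\|_q=1$ and $\zeta\in\partial\|\cdot\|_q(z)$. Then $z_i\zeta_i=|z_i|^q$, and
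$$
|z_i\zeta_j|\le\frac2n|z_i|^q+\Big(1-\frac2n\Big)|z_j|^q.
$$
For $n\ge3$ this is Young's inequality, as $|\zeta_j|=|z_j|^{q-1}$. For $n=2$ it follows from $|\zeta_j|\le1$. With $a=|z_i|^q$, the $i$th absolute row sum of $I-z\zeta^T$ is therefore at most
$$
1-a+\frac{2(n-1)}n\,a+\Big(1-\frac2n\Big)(1-a)=2-\frac2n.
$$
By (4.1), this proves the claim for $\ell_\infty^n$. Passing to the conjugate norm interchanges $z$ and $\zeta$, so the claim for $\ell_1^n$ follows by transposition.

(ii) Each of these spaces contains all $\ell_1^n$ or all $\ell_\infty^n$ isometrically. Let $n\to\infty$ in (4.4) and use $L^*(X)\le k(X)\le2$.

(iii) Let $\Lambda_p$ be the least constant such that $\|\xi-\mathbb E\xi\|_p\le\Lambda_p\|\xi\|_p$ for all real random variables $\xi$ with finite $p$th moment. Every such variable has a copy on $[0,1]$, and step functions on uniform partitions are dense in $L_p[0,1]$. Hence $\Lambda_p=\sup_n\|I-M_n\|_{\ell_p^n\to\ell_p^n}$, and (4.4) gives $L^*(X)\ge\Lambda_p$.

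Let $u\in X$ be a unit vector that vanishes nowhere. Its norming functional is $u^*=\operatorname{sgn}(u)|u|^{p-1}$. The map $x\mapsto x/u$ is an isometry onto the $L_p$ space of the probability measure with density $|u|^p$, and it turns $u^*\otimes u$ into the expectation. Thus $\|I-u^*\otimes u\|\le\Lambda_p$. Such vectors are dense in the unit sphere, and $u\mapsto u^*$ is norm continuous. By (3.6), $k(X)\le\Lambda_p\le L^*(X)\le k(X)$.

(iv) In a Hilbert space, (3.6) gives $k(X)=1$. Conversely, let $L^*(X)=1$ and let $E\subset X$ be three-dimensional. By (4.3) and compactness, every line through $0$ in $E$ is the kernel of a norm-one projection on $E$. Taking adjoints, every two-dimensional subspace of $E^*$ is the range of a norm-one projection. Kakutani's theorem [12] states that a three-dimensional normed space with this property is Euclidean. So $E^*$ and $E$ are Euclidean, and the parallelogram law holds in $X$. $\Box$

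**Remark 4.2.** The identity $k(L_p[0,1])=\Lambda_p$ and the explicit value of this constant are due to Franchetti [6]. The geometric content of (iv) goes back to Gruber's work [7] on nonexpansive radial retractions. Combined with Theorem 3.1, parts (ii) and (iii) say that balls are already the best bounded convex neighborhoods for the primal criterion in these infinite-dimensional spaces.

## 5 Conclusions

The modulus formula of Huang and Wei is exact in the limit of shrinking neighborhoods. On a fixed bounded open convex neighborhood, the worst-case loss in passing from their primal condition, or from the strong BCQ, to an error bound is the Lipschitz constant of the radial retraction. For balls, the radius $\delta/2$ can be replaced by $\delta/k(X)$ at no cost, and by $\delta$ at the cost of a factor $k(X)\le2$. No finite factor suffices beyond radius $\delta$. In dimension $n\ge2$, a suitable shape brings the factor down to at most $2-2/n$, and this is optimal in $\ell_1^n$ and $\ell_\infty^n$.
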